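# The vocabulary cost of learning multi-view mixtures in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-view model draws one of $k$ hidden classes and then emits $d$ independent symbols from a vocabulary of size $v$. For fixed $k$ and $d$, about $v/\epsilon^2$ samples determine its law to $L_1$ error $\epsilon$. Efficient estimators with this guarantee and no conditioning assumptions were known for two views. We determine the efficient rate for every $k$ and $d$. It is $v^{r/2}/\epsilon^2$, up to logarithms when $r$ is odd, where $r=\min\{d,\rho(k)\}$ and $\rho(k)$ is defined by a moment inequality on $k$ points. The upper bound is unconditional, and the matching lower bound holds for low-degree tests. In particular, the minimax rate is attained in polynomial time when $d=2$ or $k\le3$. Under the noisy 3-XOR assumption it is attained in no other case. We show that $\rho(k)=\lfloor k/2\rfloor+1$ for $k\le7$, and that $k^{2/3}\lesssim\rho(k)\lesssim k/\log k$. The same construction raises the statistical query lower bound for mixtures of $k$ product distributions on $n$ bits from $n^{\Omega(\sqrt k)}$ to $n^{\Omega(k^{2/3})}$.

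## 1 Introduction

Many models of discrete data explain several observed symbols by one hidden variable with few values. Examples include latent class models, single-topic models of documents, and three consecutive outputs of a hidden Markov model. Such a model has order $v$ parameters, although its probability table has $v^d$ entries. A search over a cover of the parameter space therefore learns it from nearly $v/\epsilon^2$ samples, but takes time exponential in $v$.

With two views the table is a low-rank matrix, and the search can be replaced by a spectral method (Huang et al., 2018; Jain and Orlitsky, 2020; Chhor et al., 2024). With more views, tensor methods are efficient, but their guarantees depend on singular values and class weights that may be arbitrarily small (Anandkumar et al., 2012). This leaves a basic question. Can a multi-view model always be learned in polynomial time from a sample nearly linear in the vocabulary? If not, what is the right power of $v$?

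We show that the power is set by the number of views across which $k$ classes can hide a dependence from every smaller set of views. Signed tensors of rank two can hide a dependence across any number of views. Mixtures cannot, because their weights are nonnegative.

### 1.1 Multi-view set-up and notation

Fix $k,d\ge2$. Let $\mathcal P_{k,d,v}$ be the set of laws on $[v]^d$ of the form

$$P=\sum_{j=1}^k w_j\,p_{1j}\otimes\cdots\otimes p_{dj},$$

where $w$ and the $p_{ij}$ are probability vectors. We observe $N$ independent copies of $X=(X_1,\dots,X_d)\sim P$. Write $V_i=\operatorname{span}\{p_{i1},\dots,p_{ik}\}$.

The letters $c$ and $C$ denote positive constants that depend only on $k$ and $d$ and may change between occurrences. Running time counts arithmetic operations and calls to linear and semidefinite programming.

The norm $\|\cdot\|_1$ is the sum of absolute entries. For a matrix we also use

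$$\|M\|_\square=\max_{\phi,\psi}\phi^\top M\psi=\max_\psi\|M\psi\|_1,$$

with maxima over sign vectors. The algorithm of Alon and Naor (2006) finds, in polynomial time, sign vectors attaining an absolute constant fraction of $\|M\|_\square$.

A *feature* is a vector with entries in $[-1,1]$, and $\delta_x$ is the $x$th coordinate vector. Given $S\subseteq[d]$ and features $h=(h_l)_{l\notin S}$, define the *weighted marginal*

$$P[S,h]=\mathbb E\Big[\prod_{l\notin S}h_l(X_l)\bigotimes_{i\in S}\delta_{X_i}\Big]=\sum_j w_j\bar h_j\bigotimes_{i\in S}p_{ij},\qquad \bar h_j=\prod_{l\notin S}h_l^\top p_{lj}\in[-1,1].\tag{1}$$

Every flattening of this tensor into a matrix has rank at most $k$.

### 1.2 The reduced model

Every $m$-dimensional subspace $U$ of a finite-dimensional $\ell_1$ space has a basis $b_1,\dots,b_m$ with $\|b_l\|_1\le2$, and features $\phi_1,\dots,\phi_m$, such that

$$\Pi_U=\sum_l b_l\phi_l^\top$$

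is a projection onto $U$. This is Auerbach's lemma, with a factor of two to spare. To compute it, take a 2-approximate barycentric spanner of the unit ball of $U$ (Awerbuch and Kleinberg, 2008), double it, and extend the coordinate functionals by linear programming.

Three consequences are immediate. For every vector $x$,

$$\operatorname{dist}(x,U)\le\|x-\Pi_Ux\|_1\le(1+2m)\operatorname{dist}(x,U).\tag{2}$$

For a matrix $M$ of rank at most $m$,

$$\|M\|_1\le2m\|M\|_\square.\tag{3}$$

For a tensor $T$ in a product of $s$ subspaces of dimension at most $m$,

$$\|T\|_1\le(2m)^s\max_{\text{features }\psi_i}|\langle T,\psi_1\otimes\cdots\otimes\psi_s\rangle|.\tag{4}$$

Suppose we have subspaces $U_1,\dots,U_d$ of dimension at most $k$, with projections $\Pi_i=\sum_l b_{il}\phi_{il}^\top$. Our estimate is

$$\widehat P=\sum_{l_1,\dots,l_d}\widehat{\mathbb E}\Big[\prod_i\phi_{il_i}(X_i)\Big]\;b_{1l_1}\otimes\cdots\otimes b_{dl_d},\tag{5}$$

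where $\widehat{\mathbb E}$ averages over a fresh half of the sample. It involves at most $k^d$ averages of bounded variables, so

$$\mathbb E\,\|\widehat P-(\Pi_1\otimes\cdots\otimes\Pi_d)P\|_1\le C/\sqrt N.\tag{6}$$

Reducing every observation to a few bounded coordinates and estimating only their moments is the technique of Foster, Rodu and Ungar (2012), who apply it to hidden Markov models with a given subspace. Here the subspaces are unknown, and the whole dependence on $v$ lies in finding them. We do not try to recover the $V_i$, which need not be identifiable. We only need the projections to nearly preserve $P$.

The tensor $\widehat P$ may have negative entries. Removing them and renormalizing at most doubles its error.

### 1.3 Comparison to Jain and Orlitsky

Jain and Orlitsky (2020) learn a $v\times v$ probability matrix of rank $k$ in polynomial time from $O(kv\epsilon^{-2}\log^2(k/\epsilon))$ samples. Applied to a balanced flattening of $P$, their estimator needs about $v^{\lceil d/2\rceil}/\epsilon^2$ samples. This is the best efficient guarantee we know of that is valid on all of $\mathcal P_{k,d,v}$. Our results go further in three respects.

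1. The exponent $\lceil d/2\rceil$ drops to $\min\{d,\rho(k)\}/2$, which stays bounded as the number of views grows. For three views the cost falls from $v^2$ to at most $v^{3/2}$.
2. With at most three classes, $O(v/\epsilon^2)$ samples suffice for any fixed number of views. This is minimax optimal, with no logarithmic factor.
3. For every $k$ and $d$, a low-degree lower bound matches the exponent.

Their result is stronger in its dependence on $k$. We treat $k$ and $d$ as fixed, and our constants grow at least exponentially with them. Our estimate is a low-rank tensor but need not be a $k$-class mixture.

## 2 Theorems

For $w\in[0,\infty)^k$ and functions $f_i:[k]\to[-1,1]$, write $f_S=\prod_{i\in S}f_i$ and $\langle f\rangle_w=\sum_jw_jf(j)$.

**Definition 1.** For $s\ge2$, say that $(I_s)$ holds for $k$ if there is a finite $A$ such that, for all $w$ and $f_1,\dots,f_s$ as above,

$$|\langle f_{[s]}\rangle_w|\le A\max_{\emptyset\ne S\subsetneq[s]}|\langle f_S\rangle_w|.\tag{$I_s$}$$

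Let $\rho(k)$ be the least $s\ge1$ for which $(I_{s+1})$ holds, and put

$$r=\min\{d,\rho(k)\}.$$

An *exact system of order $s$* is a choice of $w,f_1,\dots,f_s$ for which the right side of $(I_s)$ is zero and the left side is not.

Each $(I_s)$ is a first-order statement about real numbers. Since $\rho(k)$ is finite by Theorem 3 below, it is computable. By definition, $(I_s)$ fails for $2\le s\le\rho(k)$.

**Theorem 1.** There is an estimator, running in time polynomial in $N$ and $v$, such that for every $P\in\mathcal P_{k,d,v}$, with probability at least $0.9$,

$$\|\widehat P-P\|_1\le C\sqrt{\frac{v^{r/2}}{N}}\times\begin{cases}1,&r\text{ even},\\(\log N)^C,&r\text{ odd}.\end{cases}$$

Let $P_0$ be uniform on $[v]^d$. An estimator with error below $\gamma/2$ distinguishes $P_0$ from every model at distance at least $\gamma$ from it. Our lower bound concerns this easier testing problem.

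**Definition 2.** A statistic has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the $N$ samples. This includes every polynomial of degree $D$ in the cell counts. For a random model $P$, let

$$\operatorname{Adv}_D=\sup_{\deg F\le D}\frac{\mathbb E_1F-\mathbb E_0F}{\sqrt{\operatorname{Var}_0F}}.$$

Here subscript $0$ means sampling from $P_0$, and subscript $1$ means drawing $P$ once and then sampling from it.

**Theorem 2.** For every even $v$ there are $\gamma\ge v^{-C}$ and a random $P\in\mathcal P_{k,d,v}$, with $\|P-P_0\|_1\ge\gamma$ always, such that

$$\operatorname{Adv}_D^2\le CN\gamma^2(D/v)^{r/2}$$

whenever the right side is at most one. If there is an exact system of order $r$ on $k$ points, then $\gamma$ may be any number in $(0,c]$.

Thus, for any fixed $a>0$, tests of degree as large as $v^{a/r}$ have vanishing advantage when $N\le v^{r/2-a}/\gamma^2$.

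**Theorem 3.**

(a) If $(I_s)$ fails for $k$, then $k\ge2s-2$ and $k\ge\frac s6\ln\frac s3$.

(b) There are exact systems of orders $2$, $3$ and $4$ on $2$, $4$ and $6$ points respectively. For every integer $L\ge5$ there is one of order $L^2$ on at most $2L^3$ points. An exact system of order $s$ yields exact systems of all orders $2,\dots,s$ on the same points.

Consequently $\rho(k)=\lfloor k/2\rfloor+1$ for $k\le7$. In general $\rho(k)=\Omega(k^{2/3})$ and $\rho(k)=O(k/\log k)$, with absolute constants.

The exponent $r/2$ therefore begins as follows. It equals $d/2$ once $k$ exceeds an absolute constant times $d^{3/2}$.

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $k=2,3$ | $1$ | $1$ | $1$ |
| $k=4,5$ | $1$ | $3/2$ | $3/2$ |
| $k=6,7$ | $1$ | $3/2$ | $2$ |

We give two corollaries and then turn to the proofs. The first uses the standard *noisy $s$-XOR assumption*, in its $s$-partite form (see Feige, 2002; Alekhnovich, 2003; Feldman et al., 2015). Draw hidden $\xi_1,\dots,\xi_s$ uniformly from $\{\pm1\}^n$. A sample is a uniform $(x_1,\dots,x_s)\in[n]^s$ together with a sign of conditional mean $\gamma\prod_i\xi_i(x_i)$. The assumption says that, for fixed $\gamma\in(0,1)$ and $a>0$, no polynomial-time algorithm distinguishes $O(n^{s/2-a})$ such samples from samples with $\gamma=0$ with success probability $0.9$.

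**Corollary 1.** If $d=2$ or $k\le3$, the minimax sample size $\Theta(v/\epsilon^2)$ is attained in polynomial time. In every other case, under the noisy 3-XOR assumption, no polynomial-time estimator attains error $1/5$ from $v^{3/2-a}$ samples. More generally, suppose that $r\ge3$ and that an exact system of order $r$ exists on $k$ points. Then the noisy $r$-XOR assumption rules out $v^{r/2-a}$ samples at some constant error.

**Proof of Corollary 1:** In the first case $r=2$, and Theorem 1 applies. Order $v/\epsilon^2$ samples are necessary even to learn one marginal.

For the lower bounds, take an XOR sample and draw signs $\sigma_1,\dots,\sigma_s$ uniformly subject to their product being the observed sign. Output the symbols $(x_i,\sigma_i)$, so that $v=2n$, and fill the other views uniformly. The resulting density relative to $P_0$ is $1+\gamma\prod_i\sigma_i\xi_i(x_i)$. By (9) below, this law belongs to $\mathcal P_{k,d,v}$ whenever an exact system of order $s$ has total weight one and top moment $\gamma$. For $s=3$ and $k\ge4$, the parity system in Section 3.1 allows $\gamma=1/2$. An estimator with error below $\gamma/2$ would solve the XOR problem. $\square$

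**Corollary 2.** Let $0<\beta\le1$. Consider densities $\sum_{j\le k}w_j\prod_{i\le d}g_{ij}(x_i)$ on $[0,1]^d$, where the $g_{ij}$ are densities in a fixed $\beta$-Hölder ball. They can be estimated in polynomial time with $L_1$ error $O(N^{-\beta/(2\beta+r/2)})$, up to logarithms when $r$ is odd. For $k\le3$ this is the one-dimensional minimax rate, in every fixed dimension.

**Proof of Corollary 2:** Divide each axis into $v$ equal bins. The law of the bin labels belongs to $\mathcal P_{k,d,v}$, and its histogram is within $O(v^{-\beta})$ of the density. Apply Theorem 1 with $v$ of order $N^{1/(2\beta+r/2)}$. $\square$

The proof of Theorem 1 uses four lemmas, all proved in the appendix. The first three are deterministic. In them, $C_m$ denotes a constant depending only on $m$.

**Lemma 1.** Let $\mathcal S$ be a finite set in a normed space, all of whose points lie within $\eta$ of a subspace of dimension at most $m$. Choose $u_1,\dots,u_m\in\mathcal S$ in turn. Suppose the distance of each from the span of its predecessors is at least $\kappa$ times the largest such distance in $\mathcal S$, where $0<\kappa\le1$. Then all of $\mathcal S$ lies within $(1+1/\kappa)^{m+1}\eta$ of $\operatorname{span}\{u_1,\dots,u_m\}$.

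When $\kappa=1$ we call this span the *greedy space* of $\mathcal S$. The greedy space of the empty set is $\{0\}$.

**Lemma 2.** There is a constant $K=K(m)$ with the following property. Suppose $u_1,\dots,u_t$ have norm at most $B$ and lie within $\eta$ of a subspace of dimension at most $m$. If each is farther than $K\eta$ from the greedy space of its predecessors, then $t\le C_m\log(2+B/\eta)$.

**Lemma 3.** Given a matrix $\widehat M$, the following can be done in polynomial time.

(a) For a subspace $U$ of dimension at most $m$, find $u=\widehat M\psi$, with $\psi$ a sign vector, such that $\|(I-\Pi_U)\widehat M\|_\square\le C_m\operatorname{dist}(u,U)$.

(b) Find $\widetilde M$ such that $\|\widetilde M-M\|_1\le C_m\|\widehat M-M\|_\square$ for every $M$ of rank at most $m$.

**Lemma 4.** Using $N/2$ samples, a polynomial-time procedure can answer $O(\log N)$ adaptively chosen queries $(S,h)$ with $1\le|S|\le r$. With probability at least $0.95$, every answer is within $\eta$ of $P[S,h]$ in $L_1$. Here $\eta\ge N^{-1/2}$ is a known number of the same form as the bound in Theorem 1.

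**Proof of Theorem 1:** For each view $i$ keep a pool of vectors in $\mathbb R^v$, initially empty. Let $U_i$ be its greedy space for the $L_1$ norm, with $m=k$. Let $\Phi_i$ consist of the features of $\Pi_i=\Pi_{U_i}$ together with the all-ones vector. Repeat the following round.

1. Query every $(S,h)$ with $1\le|S|\le r$ and $h_l\in\Phi_l$ for $l\notin S$.
2. For each answer and each $i\in S$, flatten the answer into a matrix with rows indexed by view $i$. Apply Lemma 3(a) with $U=U_i$.
3. If one of the resulting vectors is farther than $K\eta$ from its $U_i$, add that one vector to pool $i$ and start a new round. Otherwise stop and output (5).

We work on the event of Lemma 4.

*The procedure stops.* By (1), each vector added to pool $i$ lies within $\eta$ of $V_i$ and has norm at most $1+\eta$. Lemma 2 bounds the number of rounds by $C\log N$, and we impose this bound as a cap. Each round makes a constant number of queries.

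*Residuals of order at most $r$ are small.* Put $R_i=I-\Pi_i$, and let $R_S$ apply $R_i$ in each view $i\in S$. We claim that on stopping,

$$\|R_SP[S,h]\|_1\le C\eta\quad\text{for every nonempty }S\subseteq[d]\text{ and all }h_l\in\Phi_l.\tag{7}$$

Suppose $|S|\le r$, and take $i\in S$. The stopping rule and Lemma 3(a) show that the flattening of $R_iP[S,h]$ has $\square$-norm at most $C\eta$. Its rank is at most $k$, so (3) gives the same bound in $L_1$. Each remaining $R_l$ increases the norm by a factor of at most $1+2k$.

*Residuals of higher order are small.* We continue by induction on $|S|$. If $|S|>r$, then $r=\rho(k)$, so $(I_{r+1})$ holds. Fix features $\psi_i$ for $i\in S$, and set

$$f_i(j)=\frac{\psi_i^\top R_ip_{ij}}{1+2k}\in[-1,1].$$

By (1) and (4), it suffices to bound $|\langle\bar hf_S\rangle_w|$ by $C\eta$.

Choose $S_0\subseteq S$ of size $r+1$, and put $g=\bar hf_{S\setminus S_0}$. The weights $w(1+g)$ are nonnegative, and

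$$\langle\bar hf_S\rangle_w=\langle f_{S_0}\rangle_{w(1+g)}-\langle f_{S_0}\rangle_w.$$

Applying $(I_{r+1})$ to both terms gives

$$|\langle\bar hf_S\rangle_w|\le C\max_{\emptyset\ne S'\subsetneq S_0}\Big(|\langle f_{S'}\rangle_w|+|\langle\bar hf_{S'\cup(S\setminus S_0)}\rangle_w|\Big).\tag{8}$$

Each moment on the right is bounded by an instance of the left side of (7) for a smaller nonempty set. For the first moment, use the all-ones feature in every other view. For the second, extend $h$ by all-ones features on $S_0\setminus S'$. There are at most $d$ induction steps, so (7) follows.

*Conclusion.* Expanding $I=\Pi_i+R_i$ in every view gives

$$P-(\Pi_1\otimes\cdots\otimes\Pi_d)P=\sum_{S\ne\emptyset}\Big(R_S\otimes\bigotimes_{l\notin S}\Pi_l\Big)P.$$

Each summand is a sum of at most $k^d$ tensors, each the product of some $R_SP[S,h]$ with basis vectors of norm at most two. By (7) the total has norm at most $C\eta$. Combining this with (6) and Markov's inequality proves the theorem. $\square$

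**Proof of Theorem 2:** Take $w$ of total mass one and functions $f_1,\dots,f_r$. Write $\gamma_S=\langle f_S\rangle_w$ and $\gamma=|\gamma_{[r]}|$.

Let $G(t)$ be the maximum of $\gamma$ subject to $|\gamma_S|\le t\gamma$ for all nonempty proper $S$. The maximum exists by compactness. It is positive for every $t>0$, because $(I_r)$ fails. A positive semialgebraic function is bounded below by a power of $t$ near zero, and $G$ is nondecreasing. We can therefore choose the system so that

$$\gamma\ge v^{-C},\qquad |\gamma_S|\le v^{-r/2}\gamma\quad(\emptyset\ne S\subsetneq[r]).$$

If an exact system exists, use it instead, and scale $f_1$ down to obtain any $\gamma\in(0,c]$.

Identify the vocabulary with $[v/2]\times\{\pm1\}$. Draw independent uniform $\xi_i\in\{\pm1\}^{v/2}$, and put $\chi_i(x,\sigma)=\sigma\xi_i(x)$. Let $p_{ij}=(1+f_i(j)\chi_i)/v$ for $i\le r$, and let the other views be uniform. Then

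$$\frac{P}{P_0}=1+\sum_{\emptyset\ne S\subseteq[r]}\gamma_S\prod_{i\in S}\chi_i.\tag{9}$$

Testing against $\prod_{i\le r}\chi_i$ shows that $\|P-P_0\|_1\ge\gamma$.

Let $P'$ be an independent copy of $P$. Terms of (9) indexed by different sets are orthogonal under $P_0$, whatever the hidden signs. Hence

$$\Gamma:=\mathbb E_0\Big[\Big(\frac P{P_0}-1\Big)\Big(\frac{P'}{P_0}-1\Big)\Big]=\sum_{S\ne\emptyset}\gamma_S^2\prod_{i\in S}o_i,$$

where the $o_i$ are independent averages of $v/2$ uniform signs. The $L^t$ norm of $o_i$ is at most $\sqrt{2t/v}$. For $t\le D$, the $L^t$ norm of $\Gamma$ is therefore at most

$$\gamma^2(2D/v)^{r/2}+2^r\gamma^2v^{-r}\le C\gamma^2(D/v)^{r/2}.$$

The quantity $\operatorname{Adv}_D$ is the norm of the projection of the centered likelihood ratio onto statistics of degree at most $D$. Expanding the product over samples gives

$$\operatorname{Adv}_D^2=\sum_{t=1}^D\binom Nt\mathbb E\,\Gamma^t\le\sum_{t\ge1}\big(CN\gamma^2(D/v)^{r/2}\big)^t.$$

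Summing the geometric series and doubling $C$ proves the theorem. $\square$

## 3 Discussion: effect of the number of classes on the exponent

This section proves Theorem 3. The functions in an exact system can be rescaled freely, so in the constructions we do not insist that $|f_i|\le1$.

### 3.1 Dependence that few classes can hide

Replacing $w$ by $w(1+f_s)$, after rescaling $f_s$, turns an exact system of order $s\ge3$ into one of order $s-1$.

The uniform law on sign vectors in $\{\pm1\}^s$ with product one is an exact system on $2^{s-1}$ points, with top moment one. This covers orders two and three. For order four, take these six points.

| $w$ | $f_1$ | $f_2$ | $f_3$ | $f_4$ |
|---|---|---|---|---|
| 5 | 1 | 1 | 1 | −19 |
| 4 | −2 | −2 | −2 | −4 |
| 1 | 3 | 3 | 3 | 21 |
| 30 | 1 | −1 | 0 | 1 |
| 30 | 0 | 1 | −1 | 1 |
| 30 | −1 | 0 | 1 | 1 |

The weighted sums of $f_1$, $f_1f_2$, $f_1f_2f_3$, $f_4$, $f_1f_4$ and $f_1f_2f_4$ are zero. The other proper moments vanish by cyclic symmetry in the first three columns. The weighted sum of $f_1f_2f_3f_4$ is $600$.

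Now let $L\ge5$ and $s=L^2$. We first build a random variable whose moments are trigonometric polynomials of controlled degree. We then average over an angle in a way that detects only the highest degree.

Attach a path with $L$ edges to a cycle with $L-2$ edges, and call the free end of the path $0$. For real $u$, let $J(u)$ be the Hermitian adjacency matrix in which one cycle edge has weight $\exp(\mathrm i(Lu-\frac{\pi}{2L}))$ in one direction and the conjugate weight in the other. All other edges have weight one.

The spectral measure $\mu_u$ of $J(u)$ at vertex $0$ is a probability measure on at most $2L-2$ real points. Its $t$th moment is

$$m_t(u)=\sum_{n\in\mathbb Z}N_{t,n}\exp\Big(\mathrm i n\Big(Lu-\frac{\pi}{2L}\Big)\Big),$$

where $N_{t,n}$ counts closed walks from $0$ of length $t$ and winding number $n$. Such a walk has $t\equiv nL\pmod2$. If $n\ne0$, it also has

$$t\ge2L+|n|(L-2)=|n|L+2(L-|n|).$$

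For $1\le t<s$ this forces $|n|<L$, so every frequency of $m_t$ is smaller than $t$ in absolute value. For $t=s$ there is exactly one walk for each of $n=\pm L$. Hence $m_s(u)$ equals $2\sin(su)$ plus terms of lower frequency.

Draw $u$ uniformly from $\{\pi(l+\frac12)/s:0\le l<s\}$, draw $y\sim\mu_u$, and set

$$f_i=\frac{y}{\sin(u-\pi i/s)},\qquad i=1,\dots,s.$$

This probability space has at most $s(2L-2)\le2L^3$ points. For nonempty $S$, the moment $\mathbb Ef_S$ is the average over the nodes $u$ of

$$F(u)=\frac{m_{|S|}(u)}{\prod_{i\in S}\sin(u-\pi i/s)}.$$

As a function of complex $u$, $F$ is $\pi$-periodic, has at most simple poles, and has finite limits $F(\pm\mathrm i\infty)$. By Liouville's theorem,

$$F(u)=\frac{F(\mathrm i\infty)+F(-\mathrm i\infty)}2+\sum_{i\in S}a_i\cot(u-\pi i/s)$$

for some coefficients $a_i$. Each cotangent averages to zero, since the nodes are symmetric about its pole modulo $\pi$.

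If $|S|<s$, both limits vanish, so $\mathbb Ef_S=0$. If $S=[s]$, the denominator is $\pm2^{1-s}\sin(su)$. The two limits are then equal, and $|\mathbb Ef_{[s]}|=2^s$. This proves Theorem 3(b). $\square$

### 3.2 Dependence that they cannot hide

Suppose $(I_s)$ fails. Then there is a sequence of systems of total weight one with $\gamma=\langle f_{[s]}\rangle_w>0$ and all nonempty proper moments $o(\gamma)$. Identify a function $g$ with $(\sqrt{w_j}g(j))_j$ in Euclidean $\mathbb R^k$. We pass to subsequences as needed.

For each nonempty $A\subsetneq[s]$ we construct

$$g_A=f_A+\sum_{\emptyset\ne S\subsetneq A}a_{A,S}f_S,\tag{10}$$

with coefficients bounded along the sequence. Any such function satisfies

$$\|g_A\|\ge|\langle g_Af_{[s]\setminus A}\rangle_w|=(1+o(1))\gamma.$$

We may therefore define a unit vector $u_A=\lim g_A/\|g_A\|$.

For singletons take $g_A=f_A$. For larger $A$, choose a nonempty $A'\subsetneq A$ minimizing $\|g_{A'}\|$, and start from $g=g_{A'}f_{A\setminus A'}$. This has the form (10), and $\|g\|\le\|g_B\|$ for every nonempty $B\subsetneq A$. Choose a basis $u_{B_1},\dots,u_{B_m}$ for the span of the corresponding limits $u_B$. Let $g_A$ be the residual of $g$ after orthogonal projection onto $g_{B_1},\dots,g_{B_m}$.

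After normalization these vectors converge to a linearly independent family. The coefficient of $g_{B_l}$ in the projection is thus $O(\|g\|/\|g_{B_l}\|)=O(1)$. So (10) is preserved, and

$$u_A\perp u_B\quad\text{when }\emptyset\ne B\subsetneq A.\tag{11}$$

If $A$ and $B$ are disjoint and $A\cup B\ne[s]$, then $\langle g_Ag_B\rangle_w=o(\gamma)$. On the other hand,

$$\|g_A\|\|g_B\|\ge|\langle g_Ag_Bf_{[s]\setminus(A\cup B)}\rangle_w|=(1+o(1))\gamma.$$

Hence

$$u_A\perp u_B\quad\text{when }A\cap B=\emptyset,\ A\cup B\ne[s].\tag{12}$$

Since $\langle g_A\rangle_w=o(\gamma)$, every $u_A$ is also orthogonal to the limit of the constant function $1$.

The sets $\{1\},\dots,\{s-1\}$ and $[2],\dots,[s-1]$ are pairwise nested or disjoint. Together with the constant function they give $2s-2$ orthonormal vectors. Thus $k\ge2s-2$.

For the second bound, sum over intervals $I\subseteq[s]$ of length at most $s/3$ and put

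$$H=\sum_I\frac{u_Iu_I^\top}{|I|}.$$

There are at least $2s/3$ intervals of each such length, so $\operatorname{tr}H\ge\frac{2s}3\ln\frac s3$.

Fix $I$. By (11) and (12), an interval $J$ with $|J|\ge|I|$ and $u_J\not\perp u_I$ has an endpoint in $I$. These intervals are covered by $2|I|$ chains, each sharing a left endpoint or a right endpoint. The vectors in a chain are orthonormal. Bessel's inequality gives

$$\sum_{|J|\ge|I|}\frac{(u_I^\top u_J)^2}{|J|}\le2.$$

Therefore $\operatorname{tr}H^2\le4\operatorname{tr}H$, and

$$k\ge\frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2}\ge\frac s6\ln\frac s3$$

for $s\ge3$. For $s=2$ the bound is trivial. This proves Theorem 3(a). $\square$

### 3.3 Many binary views

Exact systems also give lower bounds when the vocabulary is binary and the number of views grows. Chen and Moitra (2019) constructed exact systems of order $s$ on $O(s^2)$ points, and deduced a statistical query lower bound of $n^{\Omega(\sqrt k)}$. Using our smaller systems in their argument gives the following.

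**Corollary 3.** Fix $k\ge250$ and let $s=\lfloor(k/2)^{1/3}\rfloor^2$. There is $\epsilon=\epsilon(k)>0$ such that learning mixtures of $k$ product distributions on $\{\pm1\}^n$ to error $\epsilon$ requires $\Omega_k(n^{s/3})$ statistical queries of tolerance $n^{-s/3}$.

**Proof of Corollary 3:** By Theorem 3(b), for some $\gamma=\gamma(k)>0$, all the laws $2^{-n}(1+\gamma\prod_{i\in S}x_i)$ with $|S|=s$ are such mixtures. They are pairwise at $L_1$ distance $\gamma$, so error $\gamma/3$ identifies $S$. Answer each $[-1,1]$-valued query by its uniform mean. By Parseval's identity, each answer rules out at most $n^{2s/3}$ of the $\binom ns$ sets. $\square$

## 4 Prior work and conclusion

Feldman, O'Donnell and Servedio (2008) learn mixtures of product distributions over a fixed alphabet without separation. Jain and Oh (2014) obtain polynomial dependence on the alphabet under nondegeneracy conditions. Rabani, Schulman and Swamy (2014) treat large vocabularies when all views have the same emission laws. Vandermeulen and Ledent (2021) show that multi-view structure removes the curse of dimensionality statistically, and Chhor et al. (2024) give efficient estimators for two views. Tang et al. (2026) study optimal estimation of discrete multi-view distributions under heteroskedastic multinomial sampling. We know of no earlier determination of the efficient vocabulary exponent as a function of the number of classes.

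The threshold $v^{d/2}$ is familiar from tensor completion and its connection with random XOR (Barak and Moitra, 2016; Montanari and Sun, 2018). For odd orders we use the Cauchy–Schwarz matrix from the refutation literature (Coja-Oghlan et al., 2007; Barak and Moitra, 2016). Measuring its error in the $\square$-norm lets us avoid incoherence assumptions and lower bounds on the class weights.

Several other ingredients have precedents. Using known directions to expose new ones underlies leap complexity (Abbe et al., 2023), and He and Cheng (2026) use it for Gaussian mixtures. Lemma 1 is a standard estimate for greedy bases; see Binev et al. (2011). Definition 2 and the expansion of $\operatorname{Adv}_D$ follow Brennan et al. (2021). The weights $1/|I|$ in Section 3.2 come from fractional colorings of the graph of nested or disjoint sets (Gaster et al., 2018).

We have shown that the efficient rate for a multi-view mixture is governed by the single integer $\min\{d,\rho(k)\}$. Two limitations remain. The lower bounds are for low-degree tests or statistical queries, or else rest on the noisy XOR assumption. Also, although $\rho(k)$ is computable and is known for small $k$, we have not determined its order of growth between $k^{2/3}$ and $k/\log k$.

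## Appendix: supplemental material

**Proof of Lemma 1:** Choose one more vector $u_{m+1}$ by the same rule. Let $D_t$ be the largest distance from a point of $\mathcal S$ to $\operatorname{span}\{u_1,\dots,u_{t-1}\}$. These numbers are nonincreasing, and we may assume $D_{m+1}>0$.

Any $m+1$ vectors in the approximating subspace are dependent. Hence there are coefficients with $\sum_t|a_t|=1$ and $\|\sum_ta_tu_t\|\le\eta$. Taking distances to the span of $u_1,\dots,u_{t-1}$ gives

$$\kappa D_t|a_t|\le\eta+D_t\sum_{l>t}|a_l|.$$

So $y_t=\eta/D_{m+1}+\sum_{l\ge t}|a_l|$ satisfies $y_t\le(1+1/\kappa)y_{t+1}$. It follows that

$$1\le y_1\le(1+1/\kappa)^{m+1}\eta/D_{m+1}.\qquad\square$$

**Proof of Lemma 2:** Let $V$ be the approximating subspace and $m'=\dim V$. The case $m'=0$ is trivial for $K\ge1$. Choose $a_l\in V$ within $\eta$ of $u_l$. Take an Auerbach basis $e_1,\dots,e_{m'}$ of $V$, that is, unit vectors whose coordinate functionals have norm one.

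Let $\Delta_l$ be the largest absolute determinant, in this basis, of $m'$ vectors chosen from

$$\{\eta e_1,\dots,\eta e_{m'},a_1,\dots,a_l\}.$$

Then $\Delta_0=\eta^{m'}$ and $\Delta_l\le m'!\,(B+\eta)^{m'}$.

Suppose $\Delta_l\le2\Delta_{l-1}$. By Cramer's rule, $a_l$ is a combination of the vectors attaining $\Delta_{l-1}$, with coefficients of magnitude at most two. By Lemma 1, each of those vectors is within $(2^{m+1}+1)\eta$ of the greedy space of $u_1,\dots,u_{l-1}$. Thus $u_l$ is within $K\eta$ of that space, where

$$K=2m(2^{m+1}+1)+1.$$

This contradicts the hypothesis. So $\Delta_l$ more than doubles at every step, which bounds $t$. $\square$

**Proof of Lemma 3:** For (a), apply the Alon–Naor algorithm to $(I-\Pi_U)\widehat M$ and use (2).

For (b), put $\eta=\|\widehat M-M\|_\square$. The algorithm does not need this number. Every vector $\widehat M\psi$ is within $\eta$ of the column space of $M$. By (2), part (a) performs one step of Lemma 1 on these vectors, with $\kappa=1/C_m$. After $m$ steps we obtain $U$ with

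$$\|(I-\Pi_U)\widehat M\|_\square\le C_m\eta.$$

Set $\widetilde M=\Pi_U\widehat M$. Then $\widetilde M-M$ has rank at most $2m$ and $\square$-norm at most $C_m\eta$. Apply (3). $\square$

**Proof of Lemma 4:** It suffices to answer queries with $|S|=r$. For a smaller set, enlarge it and then contract the added views against their features. This does not increase the error.

*Even $r$.* Flatten the empirical version of $P[S,h]$ into a $v^{r/2}\times v^{r/2}$ matrix. Its $\square$-norm error is a maximum of deviations of averages of $[-1,1]$-valued variables. It is convex in each $h_l$, so its supremum over $h$ is attained at sign vectors. There are at most $2^{d+dv+2v^{r/2}}$ choices of $S$, sign features and test vectors.

Since $r\ge2$, Hoeffding's inequality and a union bound make the error at most $C\sqrt{v^{r/2}/N}$ for all queries simultaneously, with probability $0.95$. Apply Lemma 3(b).

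*Odd $r$.* The proof has four steps. Let $n=v^{(r-1)/2}$. Split the sample into $C\log^2N$ batches of equal size $N_0$. Every empirical quantity below uses a new batch, and all probability bounds are conditional on earlier batches. We may assume

$$N_0\ge n\sqrt v\qquad\text{and}\qquad N_0\ge Cv\log N,$$

since otherwise the answer zero satisfies the lemma.

*Step 1: notation.* Fix a query. Group its views as $(Z,X,Y)\in[v]\times[n]\times[n]$, and write

$$Q=P[S,h]=\sum_jw_j\bar h_j\,p_j\otimes\alpha_j\otimes\beta_j.$$

Here $p_j,\alpha_j,\beta_j$ are probability vectors. Let $p$ be the law of $Z$, and let $q$ be the average of its empirical estimate and the uniform law. By a Chernoff bound, except with probability $N^{-2}$,

$$q_z\ge\frac1{2v}\quad\text{and}\quad p_z\le4q_z\quad\text{for every }z.$$

Equip $\mathbb R^v$ with the Euclidean norm $\|u\|_q^2=\sum_zu_z^2/q_z$. It satisfies $\|u\|_1\le\|u\|_q$.

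For a tensor $A$ with $n\times n$ slices $A_z$, a matrix $\theta$, and a vector $u$, define

$$A(\theta)=(\langle A_z,\theta\rangle)_z,\qquad A^u=\sum_z\frac{u_z}{q_z}A_z,\qquad A*B=\sum_z\frac{A_z\otimes B_z}{q_z}.$$

The last expression uses the Kronecker product. Its rows are indexed by $(x,x')$ and its columns by $(y,y')$.

*Step 2: noise bounds.* Let $E=\widehat Q-Q$ and $E'=\widehat Q'-Q$ be the errors from two batches. For fixed $u$ and $\theta\in[-1,1]^{n\times n}$, we claim

$$\mathbb E\|E(\theta)\|_q^2\le4v/N_0,\tag{13}$$

$$\mathbb E\|E^u\|_\square\le C\|u\|_q\sqrt{n/N_0},\tag{14}$$

$$\mathbb E\|E*E'\|_\square\le C(\log N)^3\,n\sqrt v/N_0.\tag{15}$$

Coordinate $z$ of $E(\theta)$ has variance at most $p_z/N_0$, which gives (13). For (14), symmetrize and apply the maximal inequality for Rademacher sums to the $4^n$ pairs of sign vectors. Then use $\mathbb E(u_Z/q_Z)^2\le4\|u\|_q^2$.

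For (15), symmetrize both batches with independent signs $\sigma_t$. By the contraction principle we may drop the feature weights, which lie in $[-1,1]$. Split each batch by hidden class. By the triangle inequality it suffices to treat class $j$ in the first batch and class $j'$ in the second.

Condition on all class labels and all values of $Z$. Let $N_z$ and $N'_z$ count the samples of these classes with $Z=z$, and put

$$\Lambda=\max_z\frac{\max(N_z,N_z')}{N_0q_z}.$$

Unconditionally $\mathbb E\Lambda\le C$, by Bernstein's inequality and $N_0q_z\ge\log v$.

Set $a=\alpha_j+1/n$ and $b=\beta_j+1/n$, and define

$$F_z=\sum_{t:\ \text{class }j,\ Z_t=z}\sigma_t\frac{\delta_{X_t}\delta_{Y_t}^\top}{\sqrt{a(X_t)b(Y_t)}}.$$

Define $F'_z$ in the same way from the second batch and class $j'$. Each of the four normalizing vectors has sum two. The contribution to (15) is therefore at most $4\|W\|_{\rm op}/N_0^2$, where

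$$W=\sum_z\frac{F_z\otimes F'_z}{q_z}.$$

Given its class, a sample has independent $X$ and $Y$. Hence

$$\mathbb EF_zF_z^\top\preceq nN_zI,\qquad\mathbb EF_z^\top F_z\preceq nN_zI.$$

Each summand of $F_z$ has norm at most $n$. The matrix Bernstein inequality (Tropp, 2012) and a union bound show that, for $t\ge1$,

$$\max_z\frac{\|F_z\|_{\rm op}^2}{q_z}\le Ct^2(\Lambda nN_0+n^2v)$$

except with probability $2nve^{-t}$. The same holds for $F'_z$.

We now use the following inequality (Tropp, 2016). For independent centered $D\times D$ matrices $W_z$,

$$\mathbb E\Big\|\sum_zW_z\Big\|_{\rm op}\le C\sqrt{\nu\log(2D)}+C\log(2D)\Big(\mathbb E\max_z\|W_z\|_{\rm op}^2\Big)^{1/2},$$

where $\nu$ is the larger of $\|\sum_z\mathbb EW_zW_z^\top\|_{\rm op}$ and $\|\sum_z\mathbb EW_z^\top W_z\|_{\rm op}$.

The summands of $W$ are conditionally independent and centered, with $\nu\le vn^2N_0^2\Lambda^2$. By the tail bound above, the root mean square of their largest norm is at most $C(\log N)^2(\Lambda nN_0+n^2v)$. Since $n^2v\le n\sqrt v\,N_0$, averaging over the conditioning proves (15).

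*Step 3: finding a missing direction.* Let $U\subseteq\mathbb R^v$ have dimension at most $k$, with $q$-orthonormal basis $(u_l)$. Let $R$ be the $q$-orthogonal projection onto $U^\perp$, acting on the first index. Put

$$T=RQ,\qquad\tau=\max_{\theta\in[-1,1]^{n\times n}}\|T(\theta)\|_q=\max_\theta\operatorname{dist}_q(Q(\theta),U).$$

The slices of $T$ lie in the span of the $k$ matrices $\alpha_j\beta_j^\top$. By Section 1.2 we can write $T=\sum_{l\le k}T(\theta_l)\otimes B_l$, with $\|B_l\|_1\le2$ and $\theta_l\in[-1,1]^{n\times n}$. In particular,

$$\|T\|_1\le2k\tau.\tag{16}$$

The matrix $M=T*T$ has rank at most $k^2$. Estimate it by $\widehat M=(R\widehat Q)*(R\widehat Q')$. Since $R$ is an orthogonal projection,

$$\widehat M-M=T*E'+E*T+E*E'-\sum_lE^{u_l}\otimes(E')^{u_l}.$$

We bound these terms in turn.

- We have $T*E'=\sum_lB_l\otimes(E')^{T(\theta_l)}$ and $\|B\otimes A\|_\square\le\|B\|_1\|A\|_\square$. By (14), the first term has expected norm at most $C\tau\sqrt{n/N_0}$. So does the second.
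- The third term is bounded by (15).
- Grothendieck's factorization theorem (see Pisier, 2012) writes any matrix as $A=\operatorname{diag}(a)A'\operatorname{diag}(b)$, with $\|a\|_2=\|b\|_2=1$ and $\|A'\|_{\rm op}\le K_G\|A\|_\square$. Here $K_G$ is an absolute constant. It follows that $\|A\otimes B\|_\square\le K_G^2\|A\|_\square\|B\|_\square$. By (14) and independence, the last term has expected norm at most $Cn/N_0$.

Set $\eta_0=C(\log N)^C\sqrt{n\sqrt v/N_0}$. By Markov's inequality,

$$\|\widehat M-M\|_\square\le\tau\eta_0+\eta_0^2$$

except with probability $c/\log^2N$, where $c$ can be made as small as needed by enlarging $C$. Lemma 3(b) gives $\widetilde M$ within $C(\tau\eta_0+\eta_0^2)$ of $M$ in $L_1$.

Rearrange both matrices so that rows are indexed by $(x,y)$ and columns by $(x',y')$. This preserves their $L_1$ distance. The rearranged $M$ represents the bilinear form $\langle T(\theta),T(\theta')\rangle_q$, so its $\square$-norm is $\tau^2$. Applying the Alon–Naor algorithm to the rearranged $\widetilde M$ yields sign matrices with

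$$\langle T(\theta),T(\theta')\rangle_q\ge c\tau^2-C(\tau\eta_0+\eta_0^2).$$

By Cauchy–Schwarz,

$$\tau\le C\big(\eta_0+\operatorname{dist}_q(Q(\theta),U)+\operatorname{dist}_q(Q(\theta'),U)\big).\tag{17}$$

*Step 4: answering the query.* Keep a pool, initially empty, and let $U$ be its greedy space for $\|\cdot\|_q$, with $m=k$. Run Step 3, and estimate $Q(\theta)$ and $Q(\theta')$ from a new batch. By (13), both errors are at most $\eta_0$, except with probability $c/\log^2N$. If either estimate is farther than $K\eta_0$ from $U$, add one such estimate to the pool and repeat.

The true vectors lie in $\operatorname{span}\{p_j\}$ and have norm at most $\|p\|_q\le2$. Lemma 2 bounds the number of repetitions by $C\log N$, and we impose this bound as a cap. On stopping, (16) and (17) give

$$\Big\|Q-\sum_lu_l\otimes Q^{u_l}\Big\|_1=\|T\|_1\le C\eta_0.$$

Each $Q^{u_l}$ is a matrix of rank at most $k$. By (14), Markov's inequality and Lemma 3(b), one more batch estimates each of them within $C\eta_0$ in $L_1$. Since $\|u_l\|_1\le1$, substituting these estimates answers the query within $C\eta_0$.

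Over all queries there are $O(\log^2N)$ batches and failure events. A union bound makes the total failure probability at most $0.05$. Finally, $n\sqrt v=v^{r/2}$, so $\eta=C\eta_0$ has the stated form. $\square$
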